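# Intrinsic Grassmann Averages Recover the Principal Subspace of Non-Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakraborty, Hauberg and Vemuri proposed to compute $K$ principal components by cutting the data into blocks of $K$ observations and averaging the spans of the blocks on the Grassmann manifold. Their justification is specific to Gaussian data, although the method is meant for images, shapes and kernel features. We prove that the method is universal as $K$ grows. Consider any centered distribution on $\mathbf R^D$ whose quadratic forms concentrate, for instance any log-concave one. Under a mild condition on its spectrum, the intrinsic mean and the intrinsic median both lie within geodesic distance $(\log D)^{O(1)}/(\delta\sqrt K)$ of the principal subspace, where $\delta$ is the relative eigengap. The diameter of the manifold is of order $\sqrt K$. We need no symmetry, no support condition and no bound on the condition number. The rate $K^{-1/2}$ is optimal among all methods that see only the spans. We also prove robustness when a fixed fraction of every block is adversarial. For kernels, we give a positive result for well-conditioned feature maps and a counterexample to the unrestricted statement.

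# 1 Introduction

Principal component analysis (PCA) is defined through second moments. The span of a few observations forgets their lengths, so there is no evident reason why an average of spans should be related to PCA. Hauberg, Feragen and Black [2] nevertheless found that an average of the lines through Gaussian observations is the first principal axis. Chakraborty, Hauberg and Vemuri [1] extended the idea to $K$ dimensions. They take the Fréchet mean, or for robustness the Fréchet median, of the spans of blocks of $K$ observations. Their arguments use the Gaussian law, while their main experiments use body scans, faces and video. This leaves open why the method should work outside the Gaussian model.

In this paper, we show that taking the span of a large block washes out the non-Gaussian features of the data. Let $\mathcal U$ be the principal $K$-subspace and let $\delta=1-\lambda_{K+1}/\lambda_K$. For every centered log-concave law, and for the usual spiked and power-law spectra, each population mean or median $\mathcal M^*$ satisfies

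$$d(\mathcal M^*,\mathcal U)\le \frac{(\log 4D)^{C}}{\delta\sqrt K}.$$

The left side aggregates all $K$ principal angles. It tends to zero even when a typical block lies at distance of order $\sqrt K$ from $\mathcal U$.

This bound follows from a stronger statement about a single block (Theorem 1). Fix any competitor $\mathcal M$ outside the ball above. With overwhelming probability, the block is closer to $\mathcal U$ than to $\mathcal M$. For this reason the same proof covers the mean, the median and every other power of the distance.

## 1.1 Related Work

*Grassmann averages.* Theorems 3 and 4 of [1] assert that the mean and median of Gaussian spans equal $\mathcal U$. The proofs replace a sum of squared angles by a sum of squared cosines, which need not preserve minimizers. They also assume that the spans lie in a small ball, which fails for a nondegenerate Gaussian. We do not use these theorems. The general theory gives uniqueness in small balls [3], or a limit law once a unique mean is assumed [4], but does not locate the mean. Eftekhari et al. [5] bound the bias of a Fréchet mean in a different model, where entries are missing.

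*Distributed PCA* [6] averages projectors onto locally computed eigenspaces. There the bias is controlled by a sign symmetry of the data, or by local samples large enough to make each estimate accurate. A block of exactly $K$ general observations offers neither.

*Random projections.* Dereziński et al. [7] approximate the expected projector onto a random span in operator norm, assuming that the stable rank exceeds $K$. A one-sided bound without this assumption is given in [8]. For resolvents, Frobenius-norm equivalents appear in [9], and anisotropic local laws under concentration of quadratic forms in [10]. We need a high-probability Frobenius-norm bound for the projector itself. It must be uniform in the covariance, because the geodesic distance involves arbitrarily ill-conditioned rescalings of the data.

*Volume sampling* weights a block by its squared volume. The resulting mean projector has a closed form [11], and the block can be drawn one vector at a time [12]. We use this sequential description to interpolate between volume sampling and independent sampling. The interpolation is in the spirit of the resolvent martingale of Cheng and Montanari [13].

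*Motivation for our approach:* The squared geodesic distance is an integral of logarithms of ratios of Gram determinants. An expected Gram determinant depends on the data only through the covariance. Exchanging logarithm and expectation therefore produces a distribution-free objective, and we show that $\mathcal U$ minimizes it. The main work is to show that the error of this exchange has a small derivative.

# 2 Linear Subspace Learning without the Gaussian Assumption

In this section, we first fix the geometry and the data model. We then analyze the span of one block and prove the main theorem.

## 2.1 The Geometry of Subspaces

Let $1\le K<D$. For $\mathcal X,\mathcal M\in\mathsf{Gr}(K,D)$ with principal angles $\theta_i$, the geodesic distance is $d(\mathcal X,\mathcal M)=(\sum_i\theta_i^2)^{1/2}$. Write $P_{\mathcal M}$ for the orthogonal projector onto $\mathcal M$, and $X$ for an orthonormal basis of $\mathcal X$. For $0<t<1$, put

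$$B_t(\mathcal M)=P_{\mathcal M}+t^2(I-P_{\mathcal M}),\qquad \Phi_t(\mathcal M)=-\log\det\big(X^TB_t(\mathcal M)X\big).$$

**Lemma 1.** $\displaystyle d^2(\mathcal X,\mathcal M)=\int_0^1\Phi_t(\mathcal M)\,\frac{dt}{1-t^2}$.

*Proof.* The eigenvalues of $X^TB_tX$ are $\cos^2\theta_i+t^2\sin^2\theta_i$. The function $-\int_0^1\log(\cos^2\theta+t^2\sin^2\theta)\,dt/(1-t^2)$ vanishes at $\theta=0$. Its derivative is $\int_0^1 2\tan\theta\,dt/(1+t^2\tan^2\theta)=2\theta$. The case $\theta=\pi/2$ follows by monotone convergence. ∎

## 2.2 The Data Model

**Definition 1** (Regular data). *Let $\kappa\ge1$. A centered random vector $\mathbf x\in\mathbf R^D$ with covariance $\Sigma\succ0$ is $\kappa$-regular if it gives no mass to hyperplanes and $\mathbf z=\Sigma^{-1/2}\mathbf x$ satisfies*

$$\|\mathbf z^TA\mathbf z-\operatorname{tr}A\|_{L^\ell}\le\kappa\,\ell^2\|A\|_F\qquad\text{for all symmetric }A\text{ and all }\ell\ge2. \tag{1}$$

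Regularity is preserved by invertible linear maps.

If $\mathbf z$ has Poincaré constant $C_P$, then $\|f-Ef\|_{L^\ell}\le C\ell\sqrt{C_P}\,\||\nabla f|\|_{L^\ell}$ [14]. Applying this to $\mathbf z^TA\mathbf z$, and then to $|A\mathbf z|$, gives (1) with $\kappa=O(C_P)$. Isotropic log-concave vectors have $C_P=O(\log D)$ [15]. Hence every centered, nondegenerate log-concave law is $O(\log D)$-regular.

Let $\mathcal X$ be the span of $K$ independent copies of $\mathbf x$. For $p>0$, a *$p$-average* is a minimizer of $E\,d^p(\mathcal X,\mathcal M)$ over $\mathcal M\in\mathsf{Gr}(K,D)$. The cases $p=2$ and $p=1$ are the population versions of the IGA and the robust IGA of [1].

**Definition 2** (Spectral parameters). *Let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $\Sigma$, and let $\rho=\lambda_{K+1}/\lambda_K$ and $\delta=1-\rho$. Put*

$$u=\sum_{i\le K}\frac{\lambda_K}{\lambda_i},\qquad w=\sum_{j>K}\frac{\lambda_j}{\lambda_{K+1}},\qquad r=\sum_{j>K}\frac{\lambda_j}{\lambda_1},\qquad n=\min(u,w),$$

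$$\tau^2=\min\Big\{1,\frac{n}{\rho\max(u,w)}\Big\},\qquad \nu=\tau^2\max(n,r).$$

The numbers $u$ and $w$ count the eigenvalues near the two sides of the gap. Our bound holds for every spectrum with $\delta>0$, and $\nu$ plays the role of $K$ in it. For $D\ge2K$, we have $\nu\gtrsim K$ in both standard models.

- *Spiked spectra.* If $\lambda_1\le a\lambda_K$ and $\lambda_{2K}\ge\lambda_{K+1}/a$, then $\nu\ge K/a^3$. The gap, the dimension and the rest of the tail are arbitrary.
- *Power laws with a gap.* If $\lambda_i\asymp i^{-\alpha}$ for $i\le K$ and $\lambda_j\asymp\rho j^{-\alpha}$ for $j>K$, with $\alpha>1$, then $u,w,\nu\asymp K$ and $\tau\asymp1$.

**Conventions.** Let $L=\kappa\log(4D)\ge2$, $b=\lceil L^{C_0}\rceil$ and $s_0=b^5$. We write $U\prec U'$ for $U\le L^CU'$. An event holds *with overwhelming probability* (w.o.p.) if, for each $q$, it has probability at least $1-D^{-q}$ once $C_0$, and then $C$, are large enough in terms of $q$ alone. An intersection of $D^{O(1)}$ such events again holds w.o.p.

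## 2.3 Volume Sampling

Let $C\succ0$ have eigenvalues $c=(c_1,\dots,c_N)$. Let $e_s$ be the $s$-th elementary symmetric polynomial, let $\eta_s=e_s/e_{s-1}$, and let $T(\eta)=C(C+\eta)^{-1}$.

Draw an $s$-subset $J$ of $\{1,\dots,N\}$ with probability $\prod_{i\in J}c_i/e_s(c)$, and put $\pi_i=\Pr(i\in J)$. Let $\Pi_s(C)$ have the eigenvectors of $C$ and the eigenvalues $\pi_i$. Then $\operatorname{tr}\Pi_s=s$, and for symmetric $A$,

$$\frac{d}{d\epsilon}\Big|_{\epsilon=0}\log e_s\big(C(I+\epsilon A)\big)=\operatorname{tr}A\,\Pi_s(C). \tag{2}$$

We set $\Pi_s=0$ for $s\le0$ and $\Pi_s=I$ for $s\ge N$. The next lemma collects standard facts.

**Lemma 2.**

*(i) The sequence $s\eta_s$ is nonincreasing, and $T(\eta_s)\preceq\Pi_s\preceq T(\eta_{s+1})$. Hence $\Pi_s$ increases with $s$, and $s-1\le\operatorname{tr}T(\eta_s)\le s$.*

*(ii) Let $o_i=\pi_i/(1-\pi_i)$. If $c_i\ge c_l$, then*

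$$\pi_i\ge\pi_l,\qquad \frac{\pi_i}{c_i}\le\frac{\pi_l}{c_l},\qquad (1-\pi_i)c_i\ge(1-\pi_l)c_l,\qquad \frac{o_i}{c_i}\ge\frac{o_l}{c_l}.$$

*In particular, $\|\Pi_s\|/s\le\|C\|/\operatorname{tr}C$.*

*(iii) For $i\ne j$, the events $i\in J$ and $j\in J$ have nonpositive covariance.*

*Proof.* The first claim follows from Newton's inequalities. Write $c_{-i}$ for $c$ with $c_i$ deleted. Since $e_s(c)=e_s(c_{-i})+c_ie_{s-1}(c_{-i})$, the ratio $\eta_s(c)$ is a weighted average of $\eta_s(c_{-i})\le\eta_{s-1}(c_{-i})$ for $s\ge2$. The weight of the larger term increases with $c_i$. Thus $\eta_s$ is nondecreasing in each variable, and $\eta_{s+1}(c)\le\eta_s(c_{-i})\le\eta_s(c)$.

Now (i) and (ii) follow from

$$\frac{o_i}{c_i}=\frac1{\eta_s(c_{-i})},\qquad \frac{\pi_i}{c_i}=\frac{e_{s-1}(c_{-i})}{e_s(c)},\qquad (1-\pi_i)c_i=\eta_{s+1}(c)\,\pi_i',$$

where $\pi_i'$ is the inclusion probability at size $s+1$. Part (iii) is the inequality $e_{s-2}e_s\le e_{s-1}^2$ for $c_{-ij}$. ∎

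We now compute the effect of revealing one vector.

**Lemma 3.** *Let $1\le s\le N$, $\Pi=\Pi_s(C)$ and $V=\Pi(I-\Pi)$. Let $y=C^{1/2}\zeta\neq0$ and $Q=I-yy^T/|y|^2$, and let $C'=QCQ$ act on $y^\perp$. Then*

$$|y|^2e_{s-1}(C')=e_s(C)\,\zeta^T\Pi\zeta. \tag{3}$$

*For every matrix $Y$ there is a symmetric traceless $\Lambda$, not depending on $\zeta$, such that*

$$\operatorname{tr}Y\Big(\frac{yy^T}{|y|^2}+\Pi_{s-1}(C')-\Pi\Big)=\frac{\zeta^T\Lambda\zeta}{\zeta^T\Pi\zeta},\qquad \|\Lambda\|_F\le2\|\Pi\|^{1/2}\|V^{1/2}Y\|_F. \tag{4}$$

*If $Y=ff^T$, then also $\|\Lambda\|_F\le3\min\{f^T\Pi f,\ f^T(I-\Pi)f\}$.*

*Proof.* Both sides of (3) are the coefficient of $a$ in $e_s(C+ayy^T)$. The left side is computed in an orthonormal basis containing $y/|y|$, and the right side in an eigenbasis of $C$.

Let $A=(Y+Y^T)/2$. Apply (3) after the change of variables $(I+\epsilon A)^{1/2}$. This gives

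$$y^T(I+\epsilon A)y\cdot e_{s-1}(C'N_\epsilon)=e_s(H_\epsilon)\,\zeta^T\Pi_s(H_\epsilon)\zeta,\qquad H_\epsilon=C^{1/2}(I+\epsilon A)C^{1/2}.$$

Here $N_\epsilon=Q+\epsilon QAQ+O(\epsilon^2)$ is the Schur complement of $I+\epsilon A$ on $y^\perp$. Take logarithmic derivatives at $0$ and use (2). We obtain the identity in (4) with $\Lambda=\frac{d}{d\epsilon}\Pi_s(H_\epsilon)|_{\epsilon=0}$, which is traceless.

In an eigenbasis of $C$, first-order perturbation theory gives

$$\Lambda_{ii}=\sum_j\mathcal C_{ij}A_{jj},\qquad \Lambda_{ij}=a_{ij}A_{ij}\quad(i\ne j),$$

where $\mathcal C$ is the covariance matrix of the indicators $1_{i\in J}$, and

$$a_{ij}=\sqrt{c_ic_j}\,\frac{\pi_i-\pi_j}{c_i-c_j}=\sqrt{c_ic_j}\,\frac{e_{s-1}(c_{-ij})}{e_s(c)}.$$

Repeated eigenvalues are covered by continuity. Put $v_i=\pi_i(1-\pi_i)$. Then

$$a_{ij}^2=\Pr(i\in J,j\notin J)\Pr(j\in J,i\notin J)\le\min\{\pi_i\pi_j,\ (1-\pi_i)(1-\pi_j),\ v_i\}.$$

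In particular, $a_{ij}^2\le2\|\Pi\|v_i$. To see this, use the first bound if $\pi_i\le1/2$ and the third otherwise.

The matrix $\mathcal C$ has diagonal $v$, nonpositive off-diagonal entries and zero row sums. Hence $0\preceq\mathcal C\preceq2V$, and $\sum_i\Lambda_{ii}^2\le4\|\Pi\|\sum_iv_iY_{ii}^2$. Also $\sum_{i\ne j}\Lambda_{ij}^2\le2\|\Pi\|\sum_{i\ne j}v_iY_{ij}^2$. This proves (4).

For $Y=ff^T$, the first two bounds on $a_{ij}^2$ show that the off-diagonal part has Frobenius norm at most the stated minimum. The diagonal has $\ell_1$-norm at most $2f^TVf$. ∎

## 2.4 The Span of a Block

In this subsection, $\mathbf x_k=S^{1/2}\mathbf z_k$ for $k\le K$ are i.i.d. and $\kappa$-regular, with an arbitrary covariance $S\succ0$. Let $P_k$ project onto the span of the first $k$ vectors. Put $Q_k=I-P_k$, and let $C_k=Q_kSQ_k$ act on the range of $Q_k$. For $k\le j\le D$, define

$$\widehat\Pi^{\,j}_k=P_k+\Pi_{j-k}(C_k).$$

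The sequence $\widehat\Pi_k^K$ leads from $\Pi_K(S)$ to $P_K$.

Apply Lemma 3 with $s=j-k$, $y=Q_k\mathbf x_{k+1}$ and the matrix $Q_kYQ_k$. We get

$$\operatorname{tr}Y(\widehat\Pi^{\,j}_{k+1}-\widehat\Pi^{\,j}_k)=\frac{\alpha_k}{1+\beta_k},\qquad \alpha_k=\frac{\zeta^T\Lambda\zeta}{s},\quad\beta_k=\frac{\zeta^T\Pi_s(C_k)\zeta}{s}-1. \tag{5}$$

Here $\zeta=O\mathbf z_{k+1}$, where $O$ depends on the past and $OO^T=Q_k$. Given the past, $\alpha_k$ and $\beta_k$ are therefore centered quadratic forms in $\mathbf z_{k+1}$. Write $[\alpha_k]$ and $[\beta_k]$ for the Frobenius norms of their matrices. Then

$$[\alpha_k]=\frac{\|\Lambda\|_F}{s},\qquad [\beta_k]^2\le\varphi_k:=\frac{\|\Pi_s(C_k)\|}{s}\le\min\Big\{\frac1s,\frac{\|C_k\|}{\operatorname{tr}C_k}\Big\}. \tag{6}$$

**Lemma 4.** *Let $\sigma_k$ and $\omega_k\le1/(2b)$ be deterministic, for $0\le k<k_1\le K$. W.o.p., for every $l\le k_1$ such that $[\alpha_k]\le\sigma_k$ and $[\beta_k]\le\omega_k$ for all $k<l$,*

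$$\Big|\sum_{k<l}\frac{\alpha_k}{1+\beta_k}\Big|\le b\Big(\sum_k\sigma_k^2\Big)^{1/2}+2b^2\sum_k\sigma_k\omega_k,$$

$$\Big|\sum_{k<l}\log(1+\beta_k)\Big|\le b\Big(\sum_k\omega_k^2\Big)^{1/2}+b^2\sum_k\omega_k^2.$$

*Proof.* Replace $\alpha_k$ and $\beta_k$ by $0$ whenever their predictable bounds fail. Use (1) with $\ell$ a large multiple of $\log(4D)$. Markov's inequality gives, w.o.p., $|\alpha_k|\le b\sigma_k$ and $|\beta_k|\le b\omega_k\le1/2$ for all $k$.

Burkholder's inequality bounds the $L^\ell$-norm of the largest partial sum of the $\alpha_k$ by $C\kappa\ell^3(\sum\sigma_k^2)^{1/2}$. So w.o.p. all partial sums are at most $b(\sum\sigma_k^2)^{1/2}$ in absolute value. The same holds for the $\beta_k$. Finally, for $|\beta|\le1/2$ we have $|\alpha/(1+\beta)-\alpha|\le2|\alpha\beta|$ and $|\log(1+\beta)-\beta|\le\beta^2$. ∎

**Lemma 5.** *Fix a vector $f$ and an index $0\le k\le K$. Each of the following holds w.o.p.*

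*(a) If $k+s_0\le j\le D$, then*

$$f^T\widehat\Pi^{\,j}_kf\le2f^T\Pi_j(S)f,\qquad f^T(I-\widehat\Pi^{\,j}_k)f\le2f^T(I-\Pi_j(S))f.$$

*(b) If $s\ge1$ and $k+b^2s\le K$, then*

$$Q_{k+b^2s}\preceq2\big(I-\widehat\Pi_k^{\,k+s-1}\big),\qquad\|C_{k+b^2s}\|\le\eta_s(C_k).$$

*(c) If $2s_0\le s\le D-k$, then*

$$\operatorname{tr}C_k\ge\tfrac12(k+1)\,\eta_{k+2s_0}(S),\qquad s\,\eta_s(C_k)\le2(k+1)\,\eta_{k+1}(S).$$

*Proof.* (a) Consider either quadratic form, and let $a$ be its value at time $0$. Until it first exceeds $2a$, the last claim of Lemma 3 allows $\sigma_i=6a/(j-i)$ and $\omega_i=(j-i)^{-1/2}$ in Lemma 4. Since $j-i>s_0$, its total change is at most $6a(b+4b^2)s_0^{-1/2}\le a$. So it never exceeds $2a$.

(b) Condition on the first $k$ vectors and work on the range of $Q_k$. Put $\eta=\eta_s(C_k)$ and $h=b^2s$. Let $\widehat C$ be the empirical second moment of the next $h$ projected vectors.

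For $\hat y=(C_k+\eta)^{-1/2}Q_k\mathbf x$, we have $E\hat y\hat y^T\preceq I$, and $E|\hat y|^2\le s$ by Lemma 2(i). By (1) and Cauchy–Schwarz, $\|E|\hat y|^2\hat y\hat y^T\|\le25\kappa^2s$.

The matrix Bernstein inequality [16, Theorem 1.4] states that independent centered symmetric matrices $Z_i\preceq I$ of size at most $D$ satisfy

$$\Pr\Big(\lambda_{\max}\Big(\sum Z_i\Big)\ge x\Big)\le D\exp\Big(-\frac{x^2/2}{\|\sum EZ_i^2\|+x/3}\Big).$$

Take $Z_i=E\hat y\hat y^T-\hat y_i\hat y_i^T$ and $x=h/2$. It follows that $C_k+\eta\preceq2(\widehat C+\eta)$ w.o.p.

Now $Q_{k+h}$ projects onto the kernel of $\widehat C$. Compressing the inequality to this kernel gives the second claim. For the first, Lemma 2(i) gives

$$Q_{k+h}\preceq\eta(\widehat C+\eta)^{-1}\preceq2\eta(C_k+\eta)^{-1}\preceq2\big(Q_k-\Pi_{s-1}(C_k)\big).$$

(c) Let $g_k$ be the Gram determinant of $\mathbf x_1,\dots,\mathbf x_k$. Iterating (3), with $j=k+l$ in (5), gives

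$$g_k\,l!\,e_l(C_k)=(k+l)!\,e_{k+l}(S)\prod_{i<k}(1+\beta_i).$$

For $l\ge s_0$, Lemma 4 bounds the absolute value of the logarithm of the product by $b^3$. Divide the identity for $l=2s_0$ by the one for $l=s_0$, and take $s_0$-th roots. The geometric means of $l\eta_l(C_k)$ and of $(k+l)\eta_{k+l}(S)$ over $s_0<l\le2s_0$ then agree within a factor $2$. Both sequences are nonincreasing in $l$, and $\eta_1(C_k)=\operatorname{tr}C_k$. The claims follow. ∎

**Proposition 1.** *Let $\mu_1\ge\dots\ge\mu_D$ be the eigenvalues of $S$, and let $Y$ be a deterministic $D\times D$ matrix. Let $n'$ be either*

*(A) $\min(u(S),w(S))$, with $u,w$ as in Definition 2, or*

*(B) $\sum_{j>K}\min(1,\mu_j/\bar\mu)$, where $Y^TSY\preceq\bar\mu\,Y^TY$.*

*Then w.o.p.*

$$\big|\operatorname{tr}Y\big(P_K-\Pi_K(S)\big)\big|\prec\frac{\|Y\|_F}{\sqrt{n'}}.$$

*Proof.* Write $\Pi_j=\Pi_j(S)$ and $\widehat\Pi_k=\widehat\Pi^K_k$. Let $m=\sum_{j>K}\pi_j=\sum_{i\le K}(1-\pi_i)$, computed at size $K$. Since $\Pi_s$ increases with $s$, the first sum is at most $m+s$ at size $K+s$. Likewise, the second is at most $m+s$ at size $K-s$.

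*Step 1: deterministic bounds.* We claim that each column $f$ of $Y$ splits as $f'+f''$ so that, for all $s\ge0$,

$$\max\big\{f'^T(I-\Pi_{K-s})f',\ f''^T\Pi_{K+s}f''\big\}\le\frac{(m+s+1)|f|^2}{n'}. \tag{7}$$

In case (A), let $f'$ be the component of $f$ along the top $K$ eigenvectors. By Lemma 2(ii), $\sum_{j>K}\pi_j\ge w(S)\pi_{K+1}$ and $\sum_{i\le K}(1-\pi_i)\ge u(S)(1-\pi_K)$ at every size. This gives (7).

In case (B), take $f'=0$. If $K+s\ge D$, then $n'\le s$ and (7) is trivial. Otherwise, put $\eta=\eta_{K+s+1}(S)$. Lemma 2(i) and the concavity of $x/(x+\eta)$ give

$$f^T\Pi_{K+s}f\le\frac{\bar\mu\,|f|^2}{\bar\mu+\eta},\qquad m+s+1\ge\sum_{j>K}\frac{\mu_j}{\mu_j+\eta}\ge\frac{\bar\mu\,n'}{\bar\mu+\eta}.$$

Together these prove (7).

*Step 2: bounds along the process.* Let $k_0=\max(K-s_0,0)$. We claim that w.o.p., for all $k\le K$ and all columns $f$,

$$f''^T\widehat\Pi_kf'',\quad f'^TQ_{k_0}f',\quad f'^T(I-\widehat\Pi_k)f'\quad\prec\quad\frac{(m+1)|f|^2}{n'}.$$

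- For the first term, use $\widehat\Pi_k\preceq\widehat\Pi_k^{K+s_0}$, Lemma 5(a) and (7).
- For the second, use Lemma 5(b) with $s=s_0+1$ at time $k_0-b^2s$, followed by Lemma 5(a) and (7).
- For the third, use Lemma 5(a) and (7) when $k<k_0$, and $I-\widehat\Pi_k\preceq Q_{k_0}$ otherwise.

If $K+s_0>D$, or if the time $k_0-b^2s$ is negative, then (7) directly bounds $|f''|^2$ or $|f'|^2$, respectively.

Put $\chi^2=(m+1)\|Y\|_F^2/n'$. For $Z\succeq0$ we have $f^TZf\le2f'^TZf'+2f''^TZf''$. Summing over the columns, we conclude that $\|Z^{1/2}Y\|_F\prec\chi$ for each of

$$Z=\widehat\Pi_k(I-\widehat\Pi_k),\qquad Z_1=P_K-P_{k_0},\qquad Z_2=\widehat\Pi_{k_0}-P_{k_0}.$$

The first of these is the matrix $V$ of Lemma 3 at step $k$. By (4) and (6), with $j=K$,

$$[\alpha_k]\prec\chi\sqrt{\varphi_k/(K-k)}. \tag{8}$$

For the rest of the proof, let $s=\lfloor m/(10b^2)\rfloor$.

*Step 3: the case $s<2s_0$.* Here $m\prec1$, so it suffices to bound the error by $L^C\chi$. For $k<k_0$, apply Lemma 4 with $\sigma_k=L^C\chi/(K-k)$ and $\omega_k=(K-k)^{-1/2}$. This gives $|\operatorname{tr}Y(\widehat\Pi_{k_0}-\Pi_K)|\prec\chi$. The remainder is $P_K-\widehat\Pi_{k_0}=Z_1-Z_2$. Each $Z_i$ has trace at most $s_0$, so $|\operatorname{tr}YZ_i|\le\sqrt{s_0}\,\|Z_i^{1/2}Y\|_F\prec\chi$.

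*Step 4: the case $s\ge2s_0$.* Put $h=b^2s\le m/10$, and note that $m\le\min(K,D-K)$. Let $\eta=\eta_K(S)$, $p_i=\mu_i/(\mu_i+\eta)$ and $g(x)=\sum_i\mu_i/(\mu_i+x)$.

By Lemma 2(i), $\sum_{i\le K}(1-p_i)\ge m$ and $\sum_{j>K}p_j\ge m-1$. Use the first inequality if $p_K\ge1/2$ and the second otherwise. In either case $\sum_ip_i(1-p_i)\ge(m-1)/2$. Hence

$$\min\{g(\eta)-g(2\eta),\ g(\eta/2)-g(\eta)\}\ge\frac{m-1}{4}>2h+1.$$

Since $j-1\le g(\eta_j(S))\le j$, we get $\eta_{K-2h+1}(S)\le2\eta$ and $\eta_{K+2h}(S)\ge\eta/2$. For $K-h\le k<K$, Lemma 5(b,c) now yields

$$\|C_k\|\le\|C_{K-h}\|\le\eta_s(C_{K-2h})\le\frac{4K\eta}{s},\qquad\operatorname{tr}C_k\ge\operatorname{tr}C_K\ge\frac{K\eta}4.$$

Thus $\varphi_k\le16/s$ for these $k$. For smaller $k$, the same bound follows from $\varphi_k\le1/h$.

By (8), we may apply Lemma 4 to all $K$ steps, with

$$\sigma_k=\frac{L^C\chi}{\sqrt{s(K-k)}},\qquad \omega_k=\min\big\{4s^{-1/2},(K-k)^{-1/2}\big\}.$$

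The total is $\prec\chi/\sqrt s\prec\|Y\|_F/\sqrt{n'}$. ∎

## 2.5 Principal Components as Grassmann Averages

Assume $\delta>0$, and let $\mathcal U$ be the principal $K$-subspace of $\Sigma$. The distribution-free counterpart of Lemma 1 is

$$F^\circ(\mathcal M)=\int_0^1\Phi^\circ_t(\mathcal M)\,\frac{dt}{1-t^2},\qquad\Phi^\circ_t(\mathcal M)=-\log\frac{e_K(\Sigma B_t(\mathcal M))}{e_K(\Sigma)}.$$

**Lemma 6.** *(Quadratic growth) For every $\mathcal M$,*

$$F^\circ(\mathcal M)-F^\circ(\mathcal U)\ge\frac{\delta\tau}{160}\,d^2(\mathcal M,\mathcal U).$$

*Proof.* Take $\Sigma$ diagonal, and let $M$ be an orthonormal basis of $\mathcal M$. Draw a $K$-subset $R$ of rows with probability $\det(M_R)^2$, and identify $R$ with a coordinate subspace. By Cauchy–Binet, each principal minor of $P_{\mathcal M}$ is the expectation of the same minor of $P_R$. Therefore

$$e_K(\Sigma B_t(\mathcal M))=E\,e_K(\Sigma B_t(R)). \tag{9}$$

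Pass from $\{1,\dots,K\}$ to $R$ by successive swaps. Remove indices in decreasing order and insert indices in increasing order. Suppose the $a$-th swap removes $i\le K$ and inserts $j>K$. Let $c$ be the diagonal of $\Sigma B_t$ just before this swap, so that $c_i=\lambda_i$ and $c_j=t^2\lambda_j$. Let $J$ be the random $K$-subset associated with $c$. The swap multiplies $e_K$ by

$$1-(1-t^2)(\lambda_i-\lambda_j)\frac{e_{K-1}(c_{-ij})}{e_K(c)}\le1-(1-t^2)\,\delta\,\Pr(i\in J,j\notin J). \tag{10}$$

In particular, $\Phi^\circ_t(\mathcal M)\ge\Phi^\circ_t(\mathcal U)$ for all $t$.

Now let $t\le\tau/2$, so that $t^2\rho\max(u,w)\le n$. Only $a-1$ swaps have occurred, and $t^2\lambda_l\le c_l\le\lambda_l$ for all $l$. The order of the swaps gives

$$\sum_{l\le K}\min\Big(1,\frac{c_i}{c_l}\Big)\ge\max(u,a),\qquad \sum_{l>K}\frac{c_l}{c_i}\le a+t^2\rho w\le2\max(u,a).$$

By Lemma 2(ii),

$$(1-\pi_i)\max(u,a)\le\sum_{l\le K}(1-\pi_l)=\sum_{l>K}\pi_l\le o_i\sum_{l>K}\frac{c_l}{c_i}\le2o_i\max(u,a).$$

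Thus $(1-\pi_i)^2\le2\pi_i$, and so $\pi_i\ge1/4$. In the same way,

$$\pi_j\max(w,a)\le\sum_{l>K}\pi_l=\sum_{l\le K}(1-\pi_l)\le\frac1{o_j}\sum_{l\le K}\frac{c_j}{c_l}\le\frac{a+t^2\rho u}{o_j}\le\frac{2\max(w,a)}{o_j},$$

so $1-\pi_j\ge1/4$. By Lemma 2(iii), the factor (10) is at most $1-\delta/32$.

Let $\theta_l$ be the principal angles between $\mathcal M$ and $\mathcal U$. By (9) and Cauchy–Binet,

$$e^{\Phi^\circ_t(\mathcal U)-\Phi^\circ_t(\mathcal M)}\le E\Big(1-\frac\delta{32}\Big)^{|R\setminus\{1,\dots,K\}|}=\prod_l\Big(1-\frac\delta{32}\sin^2\theta_l\Big)\le e^{-\delta\,d^2(\mathcal M,\mathcal U)/80}.$$

Take logarithms and integrate over $0<t\le\tau/2$. ∎

**Theorem 1.** *(Almost every block prefers the principal subspace) For every $q\ge1$ there is a constant $C=C(q)$ with the following property. Let $\mathbf x$ be $\kappa$-regular with $\delta>0$, and put*

$$\varepsilon_0=\frac{(\kappa\log4D)^C}{\delta\sqrt\nu}.$$

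*Then every $\mathcal M$ with $d(\mathcal M,\mathcal U)\ge\varepsilon_0$ satisfies*

$$\Pr\Big[d^2(\mathcal X,\mathcal M)\ge d^2(\mathcal X,\mathcal U)+\frac{\delta\tau}{320}\,d^2(\mathcal M,\mathcal U)\Big]\ge1-D^{-q}.$$

*Proof.* Let $d_0=d(\mathcal M,\mathcal U)$, and let $\mathcal M_\gamma$, $0\le\gamma\le1$, be a minimizing geodesic from $\mathcal U$ to $\mathcal M$. The derivative of its projector is $Y+Y^T$. Here $Y=Y_\gamma$ maps $\mathcal M_\gamma$ into $\mathcal M_\gamma^\perp$, vanishes on $\mathcal M_\gamma^\perp$, and has $\|Y\|_F=d_0$.

Fix $(\gamma,t)$. Put $B=B_t(\mathcal M_\gamma)$ and $S=B^{1/2}\Sigma B^{1/2}$. Let $P$ project onto $B^{1/2}\mathcal X$, which is the span of $K$ i.i.d. $\kappa$-regular vectors with covariance $S$. Since $B^{-1/2}YB^{-1/2}=Y/t$, differentiation and (2) give

$$\frac{\partial}{\partial\gamma}\,\frac{\Phi_t(\mathcal M_\gamma)-\Phi^\circ_t(\mathcal M_\gamma)}{1-t^2}=-\frac2t\operatorname{tr}Y\big(P-\Pi_K(S)\big). \tag{11}$$

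We next bound the eigenvalues $\mu_l$ of $S$. Clearly $t^2\lambda_l\le\mu_l\le\lambda_l$. All principal angles between $\mathcal M_\gamma$ and $\mathcal U$ have cosine at least $\cos(\gamma\pi/2)\ge1-\gamma$. Restricting $S$ to $\mathcal M_\gamma$, and $S^{-1}$ to $\mathcal M_\gamma^\perp$, gives

$$\mu_K\ge(1-\gamma)^2\lambda_K,\qquad\mu_{K+1}\le\frac{t^2\lambda_{K+1}}{(1-\gamma)^2}.$$

Thus case (A) of Proposition 1 applies with $n'\ge(1-\gamma)^2n$. Also $Y^TSY\preceq t^2\lambda_1Y^TY$, so case (B) applies with $n'\ge r$. For each $(\gamma,t)$, we therefore have w.o.p.

$$\big|\operatorname{tr}Y(P-\Pi_K(S))\big|\prec\frac{d_0}{(1-\gamma)\sqrt{\max(n,r)}}=\frac{\tau d_0}{(1-\gamma)\sqrt\nu}. \tag{12}$$

Integrate (11) over $\gamma\in[0,1]$ and $t\in[D^{-20},1)$. By Fubini's theorem and Markov's inequality, w.o.p. the set where (12) fails has $d\gamma\,dt/t$-measure at most $D^{-2}$. On that set, and for $\gamma>1-D^{-2}$, we use the trivial bound $2d_0\sqrt K$ in place of (12). Since $\max(n,r)\le D$, the whole integral is $\prec\tau d_0/\sqrt\nu$ in absolute value.

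Both $\Phi_t$ and $\Phi_t^\circ$ take values in $[0,2K\log(1/t)]$, so the range $t<D^{-20}$ contributes at most $D^{-10}$. By Lemma 1, w.o.p.,

$$\big|d^2(\mathcal X,\mathcal M)-d^2(\mathcal X,\mathcal U)-F^\circ(\mathcal M)+F^\circ(\mathcal U)\big|\le\frac{L^{C'}\tau d_0}{\sqrt\nu}+D^{-10}.$$

Take $C\ge C'+10$. Since $\nu\le\tau^2D$,

$$\delta\tau\varepsilon_0^2\ge L^{2C}/D\ge640/D. \tag{13}$$

For $d_0\ge\varepsilon_0$, each of the two error terms is then at most $\delta\tau d_0^2/640$. Lemma 6 completes the proof. ∎

**Corollary 1.** *(Universality of Grassmann averages) For each $p>0$ there is a constant $C=C(p)$ such that every $p$-average $\mathcal M^*$ of $\kappa$-regular data satisfies*

$$d(\mathcal M^*,\mathcal U)\le\frac{(\kappa\log4D)^C}{\delta\sqrt\nu}.$$

*Almost surely, the same bound holds for every limit point of the sample $p$-averages of independent blocks.*

*Proof.* Let $d(\mathcal M,\mathcal U)\ge\varepsilon_0$. By (13), on the event in Theorem 1 the squared distances differ by at least $1/D$. All squared distances are less than $2D$. So on that event, $d^p(\mathcal X,\mathcal M)-d^p(\mathcal X,\mathcal U)\ge c_pD^{-2-p}$ for some $c_p>0$. Off the event, the difference is at least $-(2D)^{p/2}$. For $q$ large in terms of $p$, its expectation is positive, so $\mathcal M$ is not a minimizer. The last claim follows from the uniform law of large numbers on the compact space $\mathsf{Gr}(K,D)$. ∎

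Three features of this result are worth noting.

1. The coordinates of the data need not be independent, and the law need not have any symmetry.
2. Nothing is assumed about the support of $\mathcal X$, and every minimizer is covered.
3. Each observation may be multiplied by an arbitrary nonzero scalar, even an adversarial one, since this leaves the span unchanged. The observed data therefore need not have any moments.

# 3 The Kernel Case

The online kernel method of [1] averages spans of centered random Fourier features [17]. Such features are bounded, so they are never Gaussian. They can, however, be regular.

**Corollary 2.** *Let $\xi$ have a density and Poincaré constant $C_\xi$. Let $\psi$ be a real-analytic Lipschitz map into $\mathbf R^D$, such as a random Fourier feature map. Suppose that $\mathbf x=\psi(\xi)-E\psi(\xi)$ has covariance $\Sigma\succ0$ with $\delta>0$. Then Theorem 1 and Corollary 1 hold with $\kappa=O(C_\xi\operatorname{Lip}(\psi)^2/\lambda_D)$.*

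*Proof.* The whitened features have Poincaré constant at most $C_\xi\operatorname{Lip}(\psi)^2/\lambda_D$, which gives (1). Level sets of a nonconstant analytic function have measure zero, so no hyperplane carries mass. ∎

This is informative when the feature covariance is well conditioned. Corollary 1 of [1] asserts that the IGA equals kernel PCA, with no stated condition on the features. Some condition is necessary.

**Proposition 2.** *For every $K$ there is a finitely supported distribution with the following property. In the feature space of the Gaussian kernel, every $2$-average is at distance at least $\sqrt K/20$ from the top $K$-dimensional eigenspace of the second moment operator.*

*Proof.* Take $2K$ regular simplices with $N$ vertices each. Give each of the first $K$ mass $1/(5K)$, and choose its edge length so that the kernel equals $9/10$ on edges. Give each of the others mass $4/(5K)$ and kernel value $1/5$. Mass is uniform on the vertices of a simplex. Let the distances between simplices, and then $N$, tend to infinity. Repeated points in a block have vanishing probability, and on that event we complete the span arbitrarily.

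In the limit, different simplices have orthogonal features. The mean feature of each simplex is an eigenvector, with eigenvalue $0.18/K$ for the first kind and $0.16/K$ for the second. All other eigenvalues tend to $0$. So $\mathcal U$ is spanned by the means of the first kind. Let $\mathcal M$ be spanned by the other means.

A simplex that the block misses contributes the angle $\pi/2$. A simplex of the second kind that it hits contributes at most $\arccos\sqrt{1/5}$. Hence

$$E\,d^2(\mathcal X,\mathcal U)\ge\frac45\cdot\frac{\pi^2}4K>1.97K,$$

$$E\,d^2(\mathcal X,\mathcal M)\le\Big(e^{-4/5}\frac{\pi^2}4+(1-e^{-4/5})\arccos^2\sqrt{1/5}\Big)K<1.79K.$$

The strict inequalities persist before the limit. The objective is $\pi\sqrt K$-Lipschitz, so every minimizer is at distance at least $0.18\sqrt K/\pi$ from $\mathcal U$. ∎

# 4 Robust Subspace Learning

The robustness argument in [1] rests on the robustness of the median [18], which requires most blocks to be clean. If each observation is an outlier with probability $\varepsilon$, this forces $\varepsilon\lesssim1/K$. We show that a fixed fraction of outliers can be tolerated even when no block is clean.

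**Theorem 2.** *(Robustness) Let $\mathbf x$ be as in Theorem 1. An adversary inspects each block and replaces at most $\varepsilon K$ of its vectors, producing a $K$-dimensional span $\widetilde{\mathcal X}$. Then, with $\varepsilon_0$ the bound of Corollary 1, every $p$-average $\mathcal M^*$ of $\widetilde{\mathcal X}$ satisfies*

$$\frac1K\,d^2(\mathcal M^*,\mathcal U)\le\frac{\varepsilon_0^2}K+\frac{1600\,\varepsilon}{\delta\tau}.$$

*Proof.* Fix $\mathcal M$. For a subspace $\mathcal Y$ of any dimension, with orthonormal basis $Y$, let $H(\mathcal Y)=\operatorname{tr}\arccos^2\sqrt{Y^TP_{\mathcal M}Y}$. Take $\mathcal Y=\mathcal X\cap\widetilde{\mathcal X}$, which has codimension at most $\varepsilon K$ in both spans. By Cauchy interlacing, both $d^2(\mathcal X,\mathcal M)$ and $d^2(\widetilde{\mathcal X},\mathcal M)$ lie in $[H(\mathcal Y),H(\mathcal Y)+\pi^2\varepsilon K/4]$. The same holds with $\mathcal U$ in place of $\mathcal M$.

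Suppose that $d^2(\mathcal M,\mathcal U)\ge\varepsilon_0^2+1600\,\varepsilon K/(\delta\tau)$. By Theorem 1 and (13), with probability at least $1-D^{-q}$,

$$d^2(\widetilde{\mathcal X},\mathcal M)-d^2(\widetilde{\mathcal X},\mathcal U)\ge\frac1D+5\varepsilon K-\frac{\pi^2}2\varepsilon K\ge\frac1D.$$

We conclude as in Corollary 1. ∎

When $\delta$ and $\tau$ are of order one, the outliers add $O(\varepsilon)$ to the mean squared principal angle, uniformly in $K$ and $D$. This holds for the mean as well as for the median.

# 5 Optimality of the Rate

Finally, we show that exact equality with PCA cannot hold for all regular data, and that the power of $K$ in Corollary 1 is the right one.

**Theorem 3.** *(Lower bound) For every $K$ there are two $O(1)$-regular laws on $\mathbf R^{2K}$, both with $\delta\ge1/2$ and $\nu=K$, whose spans have the same distribution and whose principal subspaces are at distance at least $1/(3\sqrt K)$. Hence any subspace determined by the distribution of the spans has error at least $1/(6\sqrt K)$ for one of them.*

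*Proof.* Let $g=(g_+,g_-)$ be standard Gaussian in $\mathbf R^K\times\mathbf R^K$. The first law is that of $\mathbf x=(\sqrt2\,g_+,g_-)$. The second is that of $W\mathbf x$, where $W>0$ and

$$W^2=1+\frac{\operatorname{sign}(g_+^Tg_-)}{2\sqrt K}.$$

Both laws are centered, and they give the same spans. By symmetry, the second covariance is

$$\begin{pmatrix}2&\sqrt2\,\beta\\ \sqrt2\,\beta&1\end{pmatrix}\otimes I_K,\qquad\beta=\frac{E|g_+^Tg_-|}{2K^{3/2}}\in\Big[\frac1{\pi K},\frac1{2K}\Big].$$

Its eigenvalues are at least $1/2$, and it has $u=w=K$ and $\delta\ge1/2$.

To check regularity, note that for symmetric $A$,

$$\|W^2g^TAg-\operatorname{tr}A\|_{L^\ell}\le2\|g^TAg-\operatorname{tr}A\|_{L^\ell}+\frac{|\operatorname{tr}A|}{2\sqrt K}\le C\ell\|A\|_F.$$

Centering this form and whitening cost only constant factors, which gives (1).

All $K$ principal angles between the two principal subspaces equal $\frac12\arctan(2\sqrt2\,\beta)$, which is at least $1/(3K)$. ∎

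# 6 Conclusions

We have shown that the link between intrinsic Grassmann averages and PCA extends far beyond Gaussian data. When quadratic forms concentrate and enough eigenvalues lie on each side of the gap, the mean and the median recover the principal subspace at the rate $K^{-1/2}$, up to logarithms. No method based on spans can improve this rate. Both averages tolerate a fixed fraction of outliers in every block. The conclusion extends to well-conditioned nonlinear features, and it can fail for clustered data.

Our results concern global minimizers. We have not analyzed whether the recursive updates of [1] reach them on non-Gaussian data, and we have not optimized the power of the logarithm.
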